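# Optimal bifactor approximation of the two-level facility location problem for large facility factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between facility cost and connection cost in the metric two-level facility location problem (2-LFLP). For every facility factor $\gamma\ge 14$, we give a randomized polynomial-time algorithm with connection factor $1+e^{-(1-1/e)\gamma}$, up to an arbitrarily small error in both factors. We prove that no smaller connection factor is possible unless NP = RP. The algorithm samples in two phases, and the second phase moves the budget of each first-level facility to the outcomes in which the first phase served its location badly.

Under the same assumption we obtain three further results. For every fixed number of levels, we find the exponential rate at which the optimal connection factor tends to 1. The 2-LFLP with a single second-level facility has approximation threshold exactly $1.278\ldots$. The two-level concentrator location problem cannot be approximated within $1.573$. The ordinary approximation threshold of the unrestricted 2-LFLP remains open.

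**Key words.** Two-level facility location – Bifactor approximation – Hardness of approximation – Adaptive randomized rounding

## 1. Introduction

### 1.1. Problem statement

An instance of the $k$-level facility location problem ($k$-LFLP) consists of clients $\mathcal D$ and facility sets $\mathcal F_1,\dots,\mathcal F_k$ in a common metric $c$. Opening facility $i$ costs $f_i\ge0$. Each client $j$ is assigned a path $(i_1,\dots,i_k)$ of open facilities, one from each level, and pays $c_{ji_1}+\sum_{t\ge2}c_{i_{t-1}i_t}$. We minimize the facility cost plus the connection cost.

An algorithm is an *$(R_f,R_c)$-approximation* if it runs in polynomial time and its expected cost is at most $R_fF+R_cC$ for every solution with facility cost $F$ and connection cost $C$. We call $R_f$ the *facility factor* and $R_c$ the *connection factor*. The problem is to find the smallest $R_c$ for a given $R_f$.

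Throughout, $k$ and the factors are constants, $(s)_+=\max\{s,0\}$, and
$$q_1=1,\qquad q_{k+1}=1-e^{-q_k},\qquad \kappa=q_2=1-1/e .$$

### 1.2. Previous results

For one level the answer is known. Jain, Mahdian and Saberi [12], extending Guha and Khuller [9], showed that facility factor $\gamma$ forces connection factor at least $1+2e^{-\gamma}$. Byrka and Aardal [2] matched this bound for $\gamma\ge1.678$. Recent work of OpenAI [15], built on the rounding of Byrka et al. [3], matches it for all $\gamma\ge1$; see Hajiaghayi, Mahdian and Mirrokni [10]. In particular, the approximation threshold of the 1-LFLP is $1.463\ldots$.

For two levels we know of no point at which the upper and lower bounds meet. Constant ratios were first obtained in [16] and, for all $k$, in [1]. Zhang [17] reached $1.77$ with a quasi-greedy algorithm. His local improvement procedure extends this to the factors
$$\bigl(\gamma,\;1+2.36\,e^{-\kappa\gamma}\bigr),\qquad \gamma\ge1.77 .$$
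The constant $\kappa$ enters because each greedy step is itself a maximization problem that is solved only approximately. Zhang asked for better lower bounds, and whether the method extends to more levels.

Krishnaswamy and Sviridenko [13] proved hardness $1.539$ for $k=2$ and $1.61$ for large $k$. Byrka and Rybicki [5], and Byrka, Li and Rybicki [4], improved the ratios for fixed $k\ge3$. These results do not decide whether $\kappa$ belongs to the problem or only to the algorithm.

### 1.3. Our results and techniques

All lower bounds below apply to randomized algorithms and assume NP $\ne$ RP.

Our main result (Theorems 1 and 2) is that the optimal connection factor of the 2-LFLP is
$$1+e^{-\kappa\gamma}\qquad\text{for every }\gamma\ge14,$$
up to arbitrarily small errors. Equivalently, for $0<\epsilon\le10^{-4}$, the infimum of the facility factors that allow connection factor $1+\epsilon$ is exactly
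$$\frac{e}{e-1}\,\ln\frac1\epsilon ,$$
with no lower-order term. The corresponding value for one level is $\ln(2/\epsilon)$. Thus the loss of $e/(e-1)$ in [17] is unavoidable.

Some restriction on $\gamma$ is necessary, since at $\gamma=1.5$ the formula would give a ratio below the bound of [13]. We do not determine the ordinary approximation threshold of the 2-LFLP, and we do not improve its ratio.

We also prove the following.

* For every fixed $k$ and all sufficiently large $\gamma$, the optimal connection factor of the $k$-LFLP lies between $1+\frac2k e^{-q_k\gamma}$ and $1+2e^{-q_k(\gamma-2)}$. Hence $q_k$ is the exact exponent.
* If $|\mathcal F_2|=1$, the optimal connection factor is $1+e^{-\gamma}$ for every $\gamma\ge1$, and the approximation threshold is $1.278\ldots$. The algorithm uses [10, 15].
* The two-level concentrator location problem is hard to approximate within $1.573$. It is therefore strictly harder than the 1-LFLP.

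Our rounding starts from known ingredients: the forest relaxation of [5], sampling on trees as in [8], and filtering and clustering as in [6, 14]. Under independent sampling, a client can miss all its fractional paths with probability $e^{-\kappa\gamma}$. It can also miss all its second-level facilities, a rarer but more expensive event. To meet the lower bound exactly, the second loss must be cancelled.

We cancel it with a dichotomy. After a first sampling phase, consider the cost of reaching the second level from a first-level facility $l$.

* If this cost is concentrated, the clients of $l$ have a reliable fallback.
* If it is not, the second phase samples $l$ more intensely when the cost is high and less intensely otherwise. The expected sampling intensity is unchanged, and the clients gain when they need it most.

State-dependent sampling with fixed marginals also underlies [3, 15], although the rule and the analysis here are different.

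The lower bound composes set cover instances, as do [11, 13]. In our composition a first-level facility is shared by clients with unrelated second-level options. A random subsampling argument then gives the exact constant.

### 1.4. Organization of the paper

Section 2 introduces the relaxation. Section 3 gives the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 treats the three variants. Section 6 lists open questions.

## 2. A relaxation with anchored facilities

A *hub* is a pair $h=(i,l_0)\in\mathcal F_2\times\mathcal F_1$, and $l_0$ is its *anchor*. Opening $h$ means opening both facilities, at cost $f_h=f_i+f_{l_0}$.

A *route* is a pair $p=(l,h)$ with $l\in\mathcal F_1$ and $c_{li}\ge c_{l_0i}$. Put $f_{lh}=f_l$ if $l\ne l_0$, and $f_{l_0h}=0$. For a client $j$ let $c_{jp}=c_{jl}+c_{li}$. For a feasible solution of
$$\sum_p x_{jp}=1,\qquad x_{jlh}\le z_{lh},\qquad \sum_l x_{jlh}\le y_h,\qquad x,y,z\ge0, \tag{1}$$
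write
$$F^{LP}=\sum_h f_hy_h+\sum_{l,h}f_{lh}z_{lh},\qquad C^{LP}=\sum_{j,p}c_{jp}x_{jp}.$$

**Lemma 1.** *For every solution of the 2-LFLP with costs $F$ and $C$, system (1) has a solution with $F^{LP}\le F$ and $C^{LP}\le C$.*

*Proof.* Link every open first-level facility to a nearest open second-level facility. For each second-level facility that receives a link, take a nearest linked facility as its anchor. The resulting incidence vector satisfies (1). □

The anchor gives a fallback to every client that uses the hub.

**Lemma 2.** *Let $(l,h)$ be a route with $h=(i,l_0)$, and put $a=c_{jl}$ and $b=c_{li}$. If $h$ is open, then $j$ can be served at cost at most $a+3b$.*

*Proof.* We have $c_{jl_0}+c_{l_0i}\le c_{ji}+2c_{l_0i}\le a+b+2b$. □

We may assume $y,z\le1$, and we discard hubs with $y_h=0$. Given intensities $w=(w_l)$, a *$w$-tree at $h$* is the following random object. It opens $h$. Independently for each route $(l,h)$, it draws a Poisson variable of mean $w_lz_{lh}/y_h$. If this variable is positive, the route is *sampled* and $l$ is opened. The expected cost of a $w$-tree is at most
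$$f_h+\sum_l f_{lh}w_lz_{lh}/y_h. \tag{2}$$

## 3. The two-phase algorithm for the 2-LFLP

Fix $\gamma\ge14$, and put $g=\gamma-7\ge7$ and $Q=e^{-\kappa\gamma}$.

**Algorithm TP**

1. Minimize $\gamma F^{LP}+(1+Q)C^{LP}$ subject to (1).

2. *First phase.* At every hub $h$, generate a Poisson number of independent trees, with mean $gy_h$ and with $w\equiv1$.

3. *Adaptation.* For $l\in\mathcal F_1$, let $Y_l$ be the minimum of $c_{ll'}+c_{l'i}$ over the routes $(l',(i,l_0))$ sampled in the first phase. If there are none, let $Y_l=\infty$. Define
$$\theta_l=\min\{t\ge0:\Pr[Y_l>t]\le0.019\},\qquad \varphi_l=\min\Bigl\{1,\frac{2(Y_l-\theta_l)_+}{\theta_l}\Bigr\},$$
$$w_l=1+\varphi_l-\mathrm E[\varphi_l].$$
If $\theta_l=0$, let $\varphi_l$ be the indicator of $Y_l>0$. If no finite $\theta_l$ exists, let $\varphi_l=0$.

4. *Clustering.* For each client $j$, let $M_j$ be the least $t$ such that $x_j$ has mass at least $0.9$ on routes of cost at most $t$. Choose $\hat x_j\le x_j$ of mass $0.9$ supported on those routes, and call the hubs used by $\hat x_j$ *close* to $j$. Scan the clients in nondecreasing order of $M_j$. Make a client a *center* if it shares no close hub with an earlier center.

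5. *Second phase.* Each center $j$ draws one hub, choosing $h$ with probability $r_h=\sum_l\hat x_{jlh}/0.9$, and generates a $w$-tree there. Put $r_h=0$ for hubs close to no center. In addition, generate at every hub $h$ a Poisson number of $w$-trees, with mean $7y_h-r_h$. All these choices are independent given $w$.

6. Assign each client to a cheapest open path.

Step 5 is well defined, because each hub is close to at most one center and $r_h\le y_h/0.9$. Also $0\le w_l\le2$ and $\mathrm E[w_l]=1$.

*Remark 1.* The law of $Y_l$ is explicit. Let $z_h(l,t)$ be the sum of $z_{l'h}$ over the routes at $h=(i,l_0)$ with $c_{ll'}+c_{l'i}\le t$. Then
$$\Pr[Y_l>t]=\exp\Bigl(-g\sum_h y_h\bigl(1-e^{-z_h(l,t)/y_h}\bigr)\Bigr).$$
Since $Y_l$ takes polynomially many values, Step 3 is polynomial.

We use real arithmetic in the analysis. Finite precision and truncation of the Poisson variables add an arbitrarily small $\delta$ to both factors. The analysis needs only $\Pr[Y_l>\theta_l]\le0.019$ and the bound on $\theta_l$ in Lemma 4, which holds with a margin. Instances of optimum zero are solved by opening all free facilities.

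**Lemma 3.** *The expected facility cost is at most $\gamma F^{LP}$. Every client $j$ pays at most $5M_j$.*

*Proof.* The expected numbers of trees at $h$ in the two phases are $gy_h$ and $7y_h$. The second number is independent of $w$, and $\mathrm E[w_l]=1$. The first claim follows from (2).

Client $j$ shares a close hub with a center $j'$ satisfying $M_{j'}\le M_j$, possibly $j'=j$. Hence $c_{jj'}\le2M_j$. By Lemma 2, the hub drawn by $j'$ serves $j'$ at cost at most $3M_{j'}$. □

For the rest of the section, fix a client $j$ and let $X$ be its connection cost. If $M_j=0$ then $X=0$. Otherwise scale distances so that $M_j=1$.

Write $\mathsf E_p$ for the average over routes with weights $x_{jp}$. Let $x(t)$ be the weight of the routes of cost at most $t$. For a route $p=(l,h)$ of positive weight, with $h=(i,l_0)$, abbreviate
$$a=c_{jl},\qquad b=c_{li},\qquad c=a+b,\qquad d=|c-1|,\qquad \bar\varphi=\mathrm E[\varphi_l],$$
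and drop the index $l$ from $Y,\theta,\varphi,w$. Put
$$U=\mathsf E_p(c-1)_+=\int_1^\infty(1-x(t))\,dt,\qquad L=\mathsf E_p(1-c)_+=\int_0^1x(t)\,dt .$$
Then $\mathsf E_p\,c=1+U-L$ and $\mathsf E_p\,d=U+L$.

In each first-phase tree, split the Poisson variable of route $(l,h)$ into independent parts with means $x_{jlh}/y_h$ and $(z_{lh}-x_{jlh})/y_h$. Call the route *marked* if the first part is positive. Let $Z$ be the least cost to $j$ of a marked route, and let $N$ be the event $Z=\infty$ that no route is marked.

**Lemma 4.** *The first phase has the following properties.*

(i) $\Pr[Z>t]\le e^{-\kappa g\,x(t)}$, *and* $\Pr[N]\le e^{-\kappa g}\le0.012$.

(ii) $\mathrm E\bigl[(Z-1)_+\mathbf 1_{N^c}\bigr]\le0.14\,U$.

(iii) *Every route of positive weight has $\theta\le a+1$. With $u=\min\{1,a+1-\theta\}$ and $\Phi=\mathrm E[\varphi\mid N]$,*
$$\bar\varphi\le0.019\qquad\text{and}\qquad \bar\varphi\le0.057u+0.42U+0.012\Phi .$$

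*Proof.* Let $x_h(t)\le y_h$ be the part of $x(t)$ at hub $h$. Then $\Pr[Z>t]=e^{-I(t)}$, where
$$I(t)=g\sum_hy_h\bigl(1-e^{-x_h(t)/y_h}\bigr).$$
Since $1-e^{-s}\ge\kappa s$ on $[0,1]$, we have $I(t)\ge\kappa g\,x(t)$. This proves (i).

Put $\tau=e^{-0.9\kappa g}$. For $g\ge7$ we have $\tau<0.0187$ and $g\tau<0.14$. Also $I(\infty)-I(t)\le g(1-x(t))$. For $t\ge1$ we have $x(t)\ge0.9$, so
$$\Pr[t<Z<\infty]=e^{-I(t)}\bigl(1-e^{-(I(\infty)-I(t))}\bigr)\le\tau g\,(1-x(t)).$$
Integrating over $t\ge1$ gives (ii).

The triangle inequality through $j$ gives $Y\le a+Z$. Thus $\Pr[Y>a+1]\le\tau$, and so $\theta\le a+1$. Next, $\bar\varphi\le\Pr[Y>\theta]\le0.019$. This also proves the last inequality when $u\ge1/3$.

If $u<1/3$, then $\theta=a+1-u>2/3$. Outside $N$ we therefore have
$$\varphi\le3(Y-\theta)_+\le3u\,\mathbf 1_{Y>\theta}+3(Z-1)_+ .$$
Take expectations, use (ii), and add the contribution $\Pr[N]\Phi$ of $N$. □

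The next lemma reduces the analysis of the second phase to one route at a time. Define
$$\iota_p(t)=\begin{cases}0,&t<c,\\ 1-e^{-w},&c\le t<a+3b,\\ 1,&t\ge a+3b,\end{cases}
\qquad G_p=\int_1^5\mathbf 1_{Z>t}\,\mathbf 1_{a+Y>t}\,e^{-7\iota_p(t)}\,dt .$$

**Lemma 5.** $\displaystyle\int_1^\infty\Pr[X>t]\,dt\le\mathsf E_p\,\mathrm E[G_p]$.

*Proof.* Condition on the first phase, including the marks. Let $s_h$ be the probability that a $w$-tree at $h$ serves $j$ at cost at most $t$. We claim that
$$y_hs_h\ge\sum_{p\text{ at }h}x_{jp}\,\iota_p(t).$$

If some route of positive weight at $h$ has $a+3b\le t$, then $s_h=1$ by Lemma 2, and the claim follows from (1). Otherwise,
$$s_h\ge1-\exp\Bigl(-\sum_{p\text{ at }h:\ c\le t}\frac{x_{jp}}{y_h}\,w\Bigr)\ge\sum_{p\text{ at }h:\ c\le t}\frac{x_{jp}}{y_h}\,(1-e^{-w}).$$
The second inequality uses concavity and the fact that the weights $x_{jp}/y_h$ sum to at most 1. This proves the claim.

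The tree of a center fails to serve $j$ within cost $t$ with probability $1-\sum r_hs_h\le\exp(-\sum r_hs_h)$, where the sums run over its close hubs. By independence and Jensen's inequality, the whole second phase fails with probability at most
$$\exp\Bigl(-7\sum_hy_hs_h\Bigr)\le e^{-7\,\mathsf E_p\iota_p(t)}\le\mathsf E_p\,e^{-7\iota_p(t)} .$$

Finally, $X>t$ requires $t<5$, $Z>t$, and $a+Y>t$ for every route. □

We now show that a large value of $Y$ is more than offset by the larger intensity that it triggers. Let
$$m=(\min\{a+Y,\,a+3b,\,5\}-1)_+,\qquad m'=(\min\{a+Y,\,5\}-1)_+ .$$

**Lemma 6.** *For every route of positive weight and every value of $Y$,*
$$e^{-1.62\varphi}\,\frac{m+m'}2\le1-\frac{u+\varphi}5+3d .$$

*Proof.* Since $a+3b=3c-2a$, we have
$$m\le(2-2a)_++3d. \tag{3}$$

If $\varphi=1$, then (3) and $m'\le4$ bound the left side by $e^{-1.62}(3+1.5d)\le0.6+3d$. This suffices, since $u\le1$.

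Suppose that $\varphi<1$. Then $Y\le\theta+\varphi\theta/2$ and $\theta\le a+1-u$, so
$$m\le m'\le\bigl(2a-u+\varphi(a+1)/2\bigr)_+ . \tag{4}$$
There are three cases.

* If $a\le1/2$, then (4) gives $m+m'\le2(1-u+\varphi)$.
* If $1/2<a\le1$, then (3) and (4) give $m+m'\le2-u+\varphi+3d$.
* If $a>1$, then $a\le c\le1+d$, and (3) and (4) give $m+m'\le2-u+\varphi+5.5d$.

In every case $(m+m')/2\le1-u/2+\varphi+3d$. Since $e^{-s}\le1/(1+s)$, it remains to check that
$$\frac{1-u/2+\varphi}{1+1.62\varphi}\le1-\frac{u+\varphi}5 .$$
Both sides are affine in $u\in[0,1]$. At $u=0$ the left side is at most $1-0.62\varphi/2.62\le1-\varphi/5$. At $u=1$ it is at most $1.5/2.62<0.6$. □

**Lemma 7.** $\mathrm E[X]\le(1+Q)\,\mathsf E_p\,c$.

*Proof.* Fix a route. Outside $N$ we have $G_p\le(Z-1)_+$, which contributes at most $0.14U$ by Lemma 4(ii).

Now consider the event $N$. The range $t<c$ contributes at most $d$ to $G_p$. Since $w\le2$,
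$$e^{-7}\le e^{-7/e^2}\,e^{-7(1-e^{-w})}\le\tfrac12\,e^{-7(1-e^{-w})}.$$
Splitting the remaining integral at $a+3b$ gives
$$G_p\le d+e^{-7(1-e^{-w})}\Bigl(m+\frac{m'-m}2\Bigr).$$

Because $0\le\varphi\le1$ and $\bar\varphi\le0.019$,
$$e^{-w}=e^{-1}e^{\bar\varphi-\varphi}\le e^{-1}(1-\kappa\varphi+1.01\bar\varphi).$$
Hence
$$e^{-7(1-e^{-w})}\le e^{-7\kappa}\,e^{-1.62\varphi}\,e^{2.61\bar\varphi},\qquad e^{2.61\bar\varphi}\le1+2.7\bar\varphi\le1.06 .$$

Lemma 6, followed by Lemma 4(iii), yields
$$\begin{aligned}\mathrm E[G_p\mid N]&\le d+e^{-7\kappa}\Bigl(1-\frac{u+\Phi}5+2.7\bar\varphi+3.2d\Bigr)\\&\le d+e^{-7\kappa}\,(1+1.2U+3.2d).\end{aligned}$$
In the second step, $2.7\cdot0.057$ and $2.7\cdot0.012$ are both less than $1/5$. This is the cancellation for which the adaptation was designed.

Multiply by $\Pr[N]\le e^{-\kappa g}\le0.012$, and note that $e^{-\kappa g}e^{-7\kappa}=Q<0.0002$. Averaging over routes and applying Lemma 5, we obtain
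$$\int_1^\infty\Pr[X>t]\,dt\le Q+0.16U+0.02L .$$

For $t<1$ we have $x(t)<0.9$. By Lemma 4(i) and convexity,
$$\Pr[X>t]\le1-\frac{1-e^{-0.9\kappa g}}{0.9}\,x(t)\le1-1.09\,x(t).$$
Altogether,
$$\mathrm E[X]\le1+Q+0.16U-1.07L\le(1+Q)(1+U-L).\qquad\square$$

Lemmas 1, 3 and 7, together with Remark 1, give the upper bound.

**Theorem 1.** *For every $\gamma\ge14$ and $\delta>0$, the 2-LFLP has a randomized $(\gamma+\delta,\ 1+e^{-\kappa\gamma}+\delta)$-approximation algorithm.*

## 4. A matching lower bound

We use the theorem of Dinur and Steurer [7]: for every $\eta>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\eta)\ln n$.

Fix $\epsilon\in(0,1)$. Consider a set system $(V,\mathcal S)$ and an integer $K$ such that some $K$ sets cover $V$. Call a family of $\ell$ sets *good* if the fraction of $V$ that it leaves uncovered is less than $e^{-\ell/K}-\epsilon$. The following argument goes back to [9].

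**Lemma 8.** *Unless NP = RP, no polynomial-time algorithm finds a good family with constant probability for every such input.*

*Proof.* Put $B=\ln(1/\epsilon)$. A good family has $1\le\ell\le BK$. It leaves uncovered a fraction at most
$$e^{-\ell/K}(1-\epsilon)\le e^{-(1+\epsilon/B)\ell/K}.$$
Apply the algorithm repeatedly to the uncovered elements, amplifying its success probability. At least one element remains before the last round. The resulting cover therefore has at most
$$K\Bigl(\frac{\ln|V|}{1+\epsilon/B}+B\Bigr)$$
sets. Trying all values of $K$ contradicts [7]. □

For $T\subseteq\mathcal S^k$, say that $T$ *covers* $(v_1,\dots,v_k)\in V^k$ if it contains some $(S_1,\dots,S_k)$ with $v_t\in S_t$ for all $t$. Let $\operatorname{unc}(T)$ be the uncovered fraction of $V^k$. For $k\ge2$, let
$$T_S=\{(S_2,\dots,S_k):(S,S_2,\dots,S_k)\in T\}.$$
Define
$$\Lambda_1(T)=\frac{|T|}K,\qquad\Lambda_k(T)=\frac1K\sum_{S\in\mathcal S}\bigl(1-e^{-\Lambda_{k-1}(T_S)}\bigr).$$
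By induction, $\Lambda_k(T\cup T')\le\Lambda_k(T)+\Lambda_k(T')$.

**Lemma 9.** *Given $T$ with $\operatorname{unc}(T)<e^{-\Lambda_k(T)}-k\epsilon$, we can find a good family in polynomial time.*

*Proof.* For $k=1$, take $T$ itself. For $k\ge2$, put $T^v=\bigcup_{S\ni v}T_S$. Then $\operatorname{unc}(T)$ is the average of $\operatorname{unc}(T^v)$ over $v\in V$. If some $T^v$ satisfies the hypothesis for $k-1$, recurse on it. Otherwise subadditivity gives
$$\operatorname{unc}(T)\ge\frac1{|V|}\sum_v\exp\Bigl(-\sum_{S\ni v}\Lambda_{k-1}(T_S)\Bigr)-(k-1)\epsilon .$$

Let $\mathcal R$ contain each set $S$ independently with probability $1-e^{-\Lambda_{k-1}(T_S)}$. The average on the right is exactly $\mathrm E[\operatorname{unc}(\mathcal R)]$, and $\mathrm E|\mathcal R|=K\Lambda_k(T)$. By the hypothesis and Jensen's inequality,
$$\mathrm E[\operatorname{unc}(\mathcal R)]<e^{-\Lambda_k(T)}-\epsilon\le\mathrm E\bigl[e^{-|\mathcal R|/K}\bigr]-\epsilon .$$
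The two expectations have product formulas, so the method of conditional expectations finds a good family. □

Numerical errors in this procedure are absorbed by applying Lemma 8 with $\epsilon/2$.

**Lemma 10.** *There are constants $A_{k,1},\dots,A_{k,k}\ge0$ with sum $q_k$ such that every $T\subseteq\mathcal S^k$ satisfies*
$$\Lambda_k(T)\le\sum_{t=1}^kA_{k,t}\,\frac{n_t}{K^t},$$
*where $n_t$ is the number of distinct prefixes of length $t$ in $T$.*

*Proof.* Take $A_{1,1}=1$. For $k\ge2$, the tangent at $q_{k-1}$ gives
$$1-e^{-s}\le\bigl(q_k-q_{k-1}e^{-q_{k-1}}\bigr)+e^{-q_{k-1}}s .$$
The constant term is nonnegative by concavity. Apply this inequality to the $n_1$ nonempty sets $T_S$ and use induction. The resulting coefficients are
$$A_{k,1}=q_k-q_{k-1}e^{-q_{k-1}},\qquad A_{k,t+1}=e^{-q_{k-1}}A_{k-1,t},$$
and they sum to $q_k$. □

**Theorem 2.** *Let $k\ge1$ and $\gamma,\delta>0$. Unless NP = RP, the $k$-LFLP has no randomized*
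$$\Bigl(\gamma,\ 1+\frac2k\,e^{-q_k\gamma}-\delta\Bigr)\text{-approximation algorithm.}$$
*In particular, the connection factor in Theorem 1 is optimal.*

*Proof.* Take $\mathcal D=V^k$ and $\mathcal F_{k+1-t}=\mathcal S^t$ for $t=1,\dots,k$. Join each client to the sequences of length $k$ that cover it. Join each sequence of length $t\ge2$ to its prefix of length $t-1$. Let $c$ be the graph distance, truncated at 3. The graph is bipartite, so distances between consecutive levels, with the clients as level 0, are 1 or 3.

Put $\nu=2e^{-q_k\gamma}$. A sequence of length $t$ has opening cost $|V|^k\nu A_{k,t}/K^t$. We divide all totals by $|V|^k$, and we ignore the arbitrarily small error of making the costs rational.

Opening all sequences formed from a cover of size $K$ gives a solution with $F\le\nu q_k$ and $C=k$. The assumed algorithm therefore has expected cost at most
$$\gamma\nu q_k+k+2e^{-q_k\gamma}-k\delta. \tag{5}$$

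Given any solution, let $T$ consist of the open sequences of length $k$ all of whose prefixes are open. Every client pays at least $k$, and a client not covered by $T$ pays at least $k+2$. By Lemma 10, the facility cost is at least $\nu\Lambda$, where $\Lambda=\Lambda_k(T)$. If Lemma 9 does not apply to $T$, the total cost is at least
$$\nu\Lambda+k+2e^{-\Lambda}-2k\epsilon\ \ge\ \gamma\nu q_k+k+2e^{-q_k\gamma}-2k\epsilon, \tag{6}$$
because the left side is minimized at $\Lambda=q_k\gamma$.

Choose $\epsilon<\delta/4$. By (5) and Markov's inequality, the algorithm returns a solution cheaper than the right side of (6) with constant probability. Lemma 9 then yields a good family, contrary to Lemma 8. □

## 5. Variants of the 2-LFLP

### 5.1. The $k$-LFLP

The exponent in Theorem 2 is attained for every fixed $k$. The relaxation and the sampling below follow Byrka and Rybicki [5].

**Theorem 3.** *For fixed $k$, $\gamma\ge2+3/q_k$ and $\delta>0$, the $k$-LFLP has a randomized $(\gamma+\delta,\ 1+2e^{-q_k(\gamma-2)}+\delta)$-approximation algorithm.*

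*Proof.* Form the forest whose nodes are the sequences $\sigma=(i_s,\dots,i_k)$ of facilities. The parent of $\sigma$ is obtained by deleting $i_s$, and $\sigma$ has opening cost $f_{i_s}$. In the relaxation, each client spreads one unit over the leaves, and its weight below any node $\sigma$ is at most $y_\sigma$. Every solution can be made a forest without increasing either cost, so this is a relaxation. Minimize the objective weighted by the two target factors, and discard nodes with $y_\sigma=0$ together with their descendants.

Cluster as in Step 4, with mass $1/2$ in place of $0.9$ and with roots in place of hubs. Each center $j$ opens one path drawn from $2\hat x_j$. This costs at most $2F^{LP}$ in expectation and serves every client $j$ at cost at most $3M_j$.

Next put $g=\gamma-2$. Create a Poisson number of copies of each root $\sigma$, with mean $gy_\sigma$. Each copy of a node $\sigma$ creates a Poisson number of copies of each child $\sigma'$, with mean $y_{\sigma'}/y_\sigma$. Opening all copies costs at most $gF^{LP}$ in expectation.

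Fix a client, and let $x_\sigma(t)$ be its weight on the leaves below $\sigma$ that cost it at most $t$. We claim that a copy of a level-$s$ node $\sigma$ produces such a leaf with probability at least $q_sx_\sigma(t)/y_\sigma$. This is clear for $s=1$. The induction step follows from
$$1-e^{-q_{s-1}\xi}\ge q_s\xi\qquad(0\le\xi\le1).$$
Consequently $\Pr[X>t]\le e^{-q_kg\,x(t)}$.

Normalize $M_j=1$ and define $U$ and $L$ as before. Put $\tau=e^{-q_kg/2}\le1/4$. By convexity, $e^{-q_kgx}$ is at most $1-1.5x$ for $x\le1/2$, and at most $\tau^2+(1-x)/2$ for $1/2\le x\le1$. Integrating over $[0,3]$ gives
$$\mathrm E[X]\le1-1.5L+2\tau^2+U/2\le(1+2\tau^2)(1+U-L).\qquad\square$$

By Theorems 2 and 3, unless NP = RP, the infimum of the facility factors that allow connection factor $1+\epsilon$ is $q_k^{-1}\ln(1/\epsilon)+O_k(1)$ as $\epsilon\to0$.

### 5.2. The 2-LFLP with a single second-level facility

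This is the case of one plant supplying a network of warehouses. We use the following result of [15], in the form given by Theorems 2.1 and 4.1 of [10]: for all $\gamma\ge1$ and $\delta>0$, the 1-LFLP has a $(\gamma+\delta,\ 1+2e^{-\gamma}+\delta)$-approximation algorithm.

**Theorem 4.** *Let $\gamma\ge1$ and $\delta>0$. The 2-LFLP with $|\mathcal F_2|=1$ has a randomized $(\gamma+\delta,\ 1+e^{-\gamma}+\delta)$-approximation algorithm. Unless NP = RP, it has no $(\gamma,\ 1+e^{-\gamma}-\delta)$-approximation algorithm. Under that assumption, its approximation threshold is the root $1.278\ldots$ of $\rho=1+e^{-\rho}$.*

*Proof.* Let $\mathcal F_2=\{i\}$, $n=|\mathcal D|$ and $\eta=e^{-\gamma}$. We suppress $\delta$ in the upper bound. Fix a solution with costs $F$ and $C$. By enumeration, guess its open first-level facility $l_0$ nearest to $i$. Put $\beta=c_{l_0i}$, and discard the facilities $l$ with $c_{li}<\beta$. We construct two solutions.

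For the first, move each facility $l$ to the end of a new pendant edge of length $c_{li}-\beta$. This gives a metric 1-LFLP instance in which every assignment is cheaper by exactly $\beta$. The quoted algorithm returns a solution whose cost in the original instance is at most
$$\gamma F+(1+2\eta)(C-n\beta)+n\beta=\gamma F+(1+2\eta)C-2\eta n\beta. \tag{7}$$

For the second, open $i$ and $l_0$. Client $j$ then has a fallback of cost $\pi_j\le c_{ji}+2\beta$, so $\sum_j\pi_j\le C+2n\beta$. Solve the standard single-level relaxation with assignment costs $c_{jl}+c_{li}$, with $l_0$ free, and with objective $\gamma F^{LP}+(1-\eta)C^{LP}$. Open each $l$ independently with probability $1-e^{-\gamma y_l}$.

For $t<\pi_j$, client $j$ pays more than $t$ with probability at most
$$e^{-\gamma x(t)}\le\eta+(1-\eta)(1-x(t)).$$
The expected total cost is therefore at most
$$\gamma F+(1-\eta)C+\eta\sum_j\pi_j\le\gamma F+C+2\eta n\beta. \tag{8}$$
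The average of (7) and (8) is $\gamma F+(1+\eta)C$, so the cheaper solution meets the claimed bound.

For the lower bound, take the instance of Theorem 2 with $k=1$. Add a free second-level facility adjacent to all first-level facilities. Distances between clients and first-level facilities are unchanged, and every client pays one more unit. The reference solution now has $C=2$. The right side of (6) becomes $\gamma\nu+2(1+e^{-\gamma})-2\epsilon$, and the same argument applies. □

### 5.3. The two-level concentrator location problem

In this variant a client pays only its distance to an open first-level facility. Each open first-level facility pays, once, its distance to an open second-level facility. Opening costs are as before. Zhang [17] states the ratio $1.77$ for this problem, and it inherits the lower bound $1.463$ from the 1-LFLP.

**Theorem 5.** *Unless NP = RP, the metric two-level concentrator location problem has no randomized $1.573$-approximation algorithm.*

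*Proof.* Given $(V,\mathcal S)$ and $K$, let $\mathcal F_2=\mathcal S$ and $\mathcal F_1=V\times\mathcal S$. Take $3K$ copies of each pair in $V\times V$ as clients, so that there are $n=3K|V|^2$ clients. The clients and first-level facilities with first coordinate $v$ form *group $v$*.

Join each client $(v,v')$ to $(v,S')$ by an edge of length 1 whenever $v'\in S'$. Join $(v,S')$ to $S\in\mathcal F_2$ by an edge of length $D=1.2|V|$ whenever $v\in S$. Use the shortest-path metric, truncated at $3D$. A client is at distance at least 3 from every nonadjacent first-level facility. A facility in group $v$ is at distance $D$ from $S$ if $v\in S$, and at distance $3D$ otherwise.

First-level facilities are free, and each second-level facility costs $0.16n/K$. Divide all totals by $n$. Using a cover of size $K$ at the second level and inside every group costs at most $0.16+0.4+1=1.56$.

Now consider any solution in which neither the open second-level family nor the open family of any group is good. Suppose that group $v$ opens $sK$ facilities. Its clients and links cost at least
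$$\frac1{|V|}\bigl(1+2e^{-s}+\lambda s-2\epsilon\bigr),$$
where $\lambda=0.4$ if an open second-level set contains $v$, and $\lambda=1.2$ otherwise. The minimum of $1+2e^{-s}+\lambda s$ over $s$ is
$$\psi(\lambda)=1+\lambda+\lambda\ln(2/\lambda).$$
We have $\psi(0.4)>2.0437$ and $0.7692<\psi(1.2)-\psi(0.4)<1$.

If $rK$ second-level facilities are open, they leave a fraction at least $e^{-r}-\epsilon$ of $V$ uncovered. The total cost is therefore at least
$$0.16r+2.0437+0.7692e^{-r}-3\epsilon\ \ge\ 2.0437+0.16\Bigl(1+\ln\frac{0.7692}{0.16}\Bigr)-3\epsilon\ >\ 2.4549-3\epsilon .$$

Since $1.573\cdot1.56<2.4539$, for small $\epsilon$ a $1.573$-approximation algorithm produces a good family with constant probability. This contradicts Lemma 8. □

## 6. Concluding remarks

The bound $\gamma\ge14$ was chosen to keep the estimates short, and it is unlikely to be the true limit. Smaller facility factors include the point that determines the ordinary approximation ratio, and there the construction of [13] is stronger than ours. In that construction, all clients of a first-level facility have the same second-level options. In ours, their options are unrelated. An optimal algorithm for the whole range must handle both extremes, and Step 3 of Algorithm TP is one way to interpolate between them.

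Three questions remain. Is $1.539\ldots$ the approximation threshold of the 2-LFLP? What is the optimal coefficient of $e^{-q_k\gamma}$ for $k\ge3$? Does Theorem 4 extend to every constant number of second-level facilities?
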